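# Circulant Binary Embedding of Arbitrary Data with a Near-Optimal Number of Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Circulant binary embedding encodes a vector in $\mathbb R^n$ by randomly flipping the signs of its entries, convolving with one Gaussian vector, and keeping the signs of $m$ outputs. It takes $O(n\log n)$ time, but the known guarantee for $N$ points and distortion $\delta$ requires order $\delta^{-2}\log^2N$ bits and vectors with very small entries. We prove that $\delta^{-2}\log N\cdot\mathrm{polylog}(n)$ bits suffice for arbitrary data and any fixed choice of outputs, without preconditioning or dithering. With randomly chosen outputs, the optimal $O(\delta^{-2}\log N)$ bits suffice whenever $\log N\le\delta^2n/\mathrm{polylog}(n)$. With consecutive outputs, we show that an extra logarithmic factor is necessary, and that the exact order in high dimension is $\delta^{-2}\log^2N$. The main upper bound follows from a uniform concentration theorem for nonlinear functions of a random convolution, whose dependence on the smoothness of the nonlinearity is only polylogarithmic.

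## 1 Introduction

In binary embedding, one maps unit vectors to short bit strings whose Hamming distances approximate the angles between the vectors. The standard construction [1] is
$$x\mapsto \operatorname{sign}(Ax),$$
where $A\in\mathbb R^{m\times n}$ has i.i.d. Gaussian entries. For $N$ points, $m=O(\delta^{-2}\log N)$ bits give additive distortion $\delta$, which is optimal among data-oblivious embeddings [2]. However, storing and applying $A$ costs $mn$.

*Circulant binary embedding* (CBE) [3, 4] avoids this cost by using
$$\phi(x)=\operatorname{sign}\big((g*Dx)_\Omega\big).\tag{1}$$
Here $g$ is a standard Gaussian vector, $*$ is cyclic convolution, $D$ is a diagonal matrix of random signs, and $\Omega$ is a set of $m$ coordinates. The map needs $O(n)$ storage and $O(n\log n)$ time. Each bit has the same distribution as in the dense construction, but the bits are dependent.

Yu et al. [4] proved that order $\delta^{-2}\log^2N$ bits suffice if the entries of all data vectors are polynomially small in $\delta/m$. This leaves two questions. Does (1) work for arbitrary data? Can the number of bits be linear in $\log N$? Later guarantees with linear dependence modify the embedding. We answer both questions for (1) itself.

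### 1.1 Related Work

The relevant work falls into three groups. Appendix A compares the closest results.

**Fast binary embeddings:** Oymak, Thrampoulidis and Hassibi [5] add preconditioning and obtain $O(\delta^{-3}\log N)$ bits when, for fixed $\delta$, $\log N\lesssim n^{1/3}$. Yi, Caramanis and Price [2], with an analysis repaired by Dirksen and Stollenwerk [6], first reduce the dimension and then take a median over independent blocks. This gives $O(\delta^{-2}\log N)$ bits, in time $O(n\log n)$ when $\log N\lesssim\sqrt n$. The paper [6] also proves variance bounds without assuming small entries. Dirksen, Mendelson and Stollenwerk [7] obtain near-optimal embeddings of Euclidean distances using two convolutions and uniformly random thresholds (dithering).

**Linear circulant embeddings:** Without the sign function, Vybíral [8] proved that $O(\delta^{-2}\log^2N)$ outputs preserve distances, and Freksen and Larsen [9] proved a matching lower bound in high dimension. The restricted isometry bound of Krahmer, Mendelson and Rauhut [10], combined with the theorem of Krahmer and Ward [11], gives $\delta^{-2}\log N\cdot\mathrm{polylog}(n)$ outputs. These upper bounds use the fact that the error is a quadratic form. We borrow from [10] the use of chaining in the Fourier supremum norm, and from [9] the use of block vectors as hard instances.

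**One-bit sensing with circulant matrices:** Dirksen, Jung and Rauhut [12] recover sparse vectors under a small-sparsity condition. Dirksen and Mendelson [13] obtain guarantees with dithering, and Liu et al. [14] study generative priors. These results concern recovery of structured signals rather than preservation of angles in an arbitrary set.

### 1.2 Contributions

- In Section 3, we prove that $m\gtrsim\delta^{-2}\log(nN)\log^2n\log^5m$ bits suffice for any data and any fixed $\Omega$. We derive this from a theorem for general nonlinearities and apply it to generative models.
- In Section 4, we obtain the optimal number of bits with random outputs, a bound independent of $n$, and a guarantee for random feature maps.
- In Section 5, we prove that consecutive outputs require $m\gtrsim\delta^{-2}\log N\cdot\log\min\{N,n/m\}$.

### 1.3 Notation

Coordinates are indexed by $\mathbb Z_n$, and $\operatorname{avg}$ denotes the average over frequencies $\xi\in\mathbb Z_n$. For $h\in\mathbb R^n$ and $V\in\mathbb R^{n\times r}$ with rows $V_j$, write
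$$(h*V)_i=\sum_jh_{i-j}V_j,\qquad \widehat V(\xi)=\sum_je^{-2\pi\mathrm i j\xi/n}V_j,\qquad \|V\|_*=\max_\xi\|\widehat V(\xi)\|_2 .$$
Parseval's identity gives $\|V\|_F^2=\operatorname{avg}\|\widehat V\|_2^2$ and $\|h*V\|_F\le\|h\|_2\|V\|_*$.

The unit sphere is $\mathcal S^{n-1}$, and $\preceq$ is the positive semidefinite order. Constants $C,c>0$ may change between lines and depend at most on the number of columns $r$. For binary embedding, $r=2$.

## 2 Problem Setup

### 2.1 Setup and Main Assumptions

We use the following model unless stated otherwise.

- The vector $g\sim\mathcal N(0,I_n)$ is independent of $D$, whose diagonal entries are independent uniform signs.
- The set $\Omega\subseteq\mathbb Z_n$ is fixed, with $|\Omega|=m$ and $3\le m\le n$.
- The data set $\mathcal K\subseteq\mathcal S^{n-1}$ is chosen before $g$ and $D$.

Let $d_H$ be the Hamming distance divided by $m$, and let $d_S(x,y)=\frac1\pi\arccos\langle x,y\rangle$. The *distortion* of (1) is
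$$\Delta(\mathcal K)=\sup_{x,y\in\mathcal K}\big|d_H(\phi(x),\phi(y))-d_S(x,y)\big|.$$

### 2.2 General Nonlinearities

Given $D$, each row of $g*DY$ has law $\mathcal N(0,Y^TY)$ for $Y\in\mathbb R^{n\times r}$. Therefore
$$\frac1m\sum_{i\in\Omega}f\big((g*DY)_i\big)$$
is an unbiased estimate of $\mathbb Ef(g^TY)$.

For $Y=[x,y]$, the choice $f(z)=\mathbf 1\{\operatorname{sign}z_1\ne\operatorname{sign}z_2\}$ gives the Hamming distance, with mean $d_S(x,y)$. The choice $f(z)=\cos((z_1-z_2)/\sigma)$ estimates the Gaussian kernel of bandwidth $\sigma$.

For bounded measurable $f$, define $f_\varepsilon(z)=\mathbb Ef(z+\varepsilon Z)$. Throughout, $Z$ is a standard Gaussian row vector in $\mathbb R^r$.

## 3 Main Result

Our main theorem covers finite sets and, through their covering numbers, infinite ones.

**Theorem 1.** *Suppose that $\mathcal K\subseteq\mathcal S^{n-1}$ has an $n^{-3}$-net of at most $N$ points, as holds when $|\mathcal K|\le N$. With probability at least $1-1/m$,*
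$$\Delta(\mathcal K)\le C\log n\sqrt{\frac{\log(nN)\log^5m}{m}}.$$
*In particular, $\Delta(\mathcal K)\le\delta$ if $m\ge C\delta^{-2}\log(nN)\log^2n\log^5m$.*

The theorem allows $\log N$ as large as $\delta^2n/\mathrm{polylog}(n)$. We deduce it from the following result.

**Theorem 2.** *Let $\mathcal Y$ be a set of at most $N$ matrices in $\mathbb R^{n\times r}$ whose columns have norm at most $1$. Let $f:\mathbb R^r\to[-1,1]$ be measurable, and let $\varepsilon\in(0,1]$. With probability at least $1-m^{-2}$,*
$$\max_{Y\in\mathcal Y}\Big|\frac1m\sum_{i\in\Omega}f_\varepsilon\big((g*DY)_i\big)-\mathbb Ef_\varepsilon(g^TY)\Big|\le C\log n\sqrt{\frac{\log(nN)\log^5(m/\varepsilon)}{m}}.$$

A direct union bound loses a factor of $\log N$. Some data points may have $\|Dx\|_*^2$ of order $\log N$, and their outputs can behave like only $m/\log N$ independent samples.

We instead reveal $g$ gradually, beginning with the frequencies where the data point is largest. A stage that reveals frequencies of relative squared height $q$ concentrates like $m/q$ samples. The data can be grouped so that this stage needs a union bound over only about $\exp(\mathrm{polylog}\cdot\log N/q)$ groups, and the two factors of $q$ cancel. Meanwhile, the unrevealed part of $g$ smooths $f$ at the scale of the part being revealed. This prevents a polynomial loss in $1/\varepsilon$. Gradual revealing is familiar from stochastic proofs of Gaussian inequalities, such as [15].

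### 3.1 Proof of Theorem 2

We state three lemmas, which are proved in Appendix B. Put $\mathcal V=\{DY:Y\in\mathcal Y\}$ and
$$\mathcal U=\big\{U=(V-V')T:\ V,V'\in\mathcal V\cup\{0\},\ T\in\mathbb R^{r\times r},\ \|U\|_F\le1\big\}.$$
The first lemma is the only step that uses the randomness of $D$. Talagrand's functional $\gamma_2$ is reviewed in Appendix B.1.

**Lemma 1.** *Let $\Lambda=C\log(nN)\log^2n$ for a sufficiently large $C$. With probability at least $1-n^{-3}$:*

1. *Every $U\in\mathcal U$ satisfies $\|U\|_*^2\le\Lambda$.*
2. *For every $u>0$, the set $\mathcal U$ is covered by at most $\exp(\Lambda/u^2)$ balls of radius $u$ in $\|\cdot\|_*$.*
3. *$\Gamma:=\gamma_2(\mathcal U,\|\cdot\|_*)\le C\sqrt\Lambda\log\Lambda$.*

Next we describe how $g$ is revealed. A *profile* is an even function $\rho:\mathbb Z_n\to[0,1]$, which records the unrevealed variance at each frequency. Let $K_\rho$ be the real symmetric circulant matrix with eigenvalue $\rho(\xi)$ at frequency $\xi$.

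Take a real orthonormal Fourier basis $(e_k)$, with $e_k$ at frequency $\pm\xi_k$. Take standard Brownian motions $(\beta_k)$, independent of each other and of $D$. Define
$$h_\rho=\sum_k\beta_k\big(1-\rho(\xi_k)\big)e_k,\qquad g=h_0.$$
Then $h_\rho\sim\mathcal N(0,K_{1-\rho})$. If $\rho'\le\rho$, the increment $h_{\rho'}-h_\rho\sim\mathcal N(0,K_{\rho-\rho'})$ is independent of $h_\rho$. Set
$$S_\rho(V)=V^TK_\rho V+\varepsilon^2I_r,\qquad \Psi_\rho(V)=\frac1m\sum_{i\in\Omega}\mathbb E_Zf\big((h_\rho*V)_i+ZS_\rho(V)^{1/2}\big).$$
For $V=DY$, the empirical average in Theorem 2 is $\Psi_0(V)$ and its mean is $\Psi_1(V)$. Each row of $(h_{\rho'}-h_\rho)*V$ has covariance $V^TK_{\rho-\rho'}V$, so for fixed $V$,
$$\mathbb E[\Psi_{\rho'}(V)\mid h_\rho]=\Psi_\rho(V).\tag{2}$$

The second lemma groups the data and selects the profiles. Let
$$L=16+\big\lceil\log_2(24rm)+r\log_2(2/\varepsilon^2)\big\rceil\le C\log(m/\varepsilon).$$

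**Lemma 2.** *Suppose that the conclusions of Lemma 1 hold and $\Lambda L\le m$. There is a finite forest, determined by $\mathcal V$, whose nodes are tuples $(\mathcal A,\rho,\rho',q)$. Here $\mathcal A\subseteq\mathcal V$ is a nonempty cell, $\rho'\le\rho$ are profiles, and $0<q\le6r\Lambda L$. The forest has the following structure.*

- *The root cells partition $\mathcal V$, and the cells of a node's children partition its cell.*
- *Roots have $\rho=1$, leaves have $\rho'=0$, and a child's profile $\rho$ is its parent's $\rho'$.*
- *Each root-to-leaf path has at most $L$ nodes.*
- *The parameter $q$ takes at most $L$ values, and at most $\exp(C_0\Lambda L^2/q)$ nodes have parameter $q$.*

*At each node, for all $V,V'\in\mathcal A$ and with $T=S_\rho(V)^{-1/2}$:*

*(a) $S_\rho(V')\preceq2S_\rho(V)$.*

*(b) $\rho(\xi)\|\widehat V(\xi)T\|_2^2\le q$ for every $\xi$.*

*(c) $\|(V-V')T\|_*^2\le q/L$.*

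*(d) $\|(V-V')T\|_F^2\le38r$.*

*(e) $S_{\rho'}(V)\succeq\frac14S_\rho(V)$ and $\operatorname{avg}(1-\rho')\le32rL/q$.*

The third lemma controls one stage uniformly over a cell.

**Lemma 3.** *Condition on $D$, and fix a node of this forest. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\max_{V\in\mathcal A}|\Psi_{\rho'}(V)-\Psi_\rho(V)|\le C\Big(\Gamma\sqrt{\frac Lm}+\sqrt{\frac{qt}m}+\frac{\Gamma\sqrt{qt}}m\Big).$$

*Proof of Theorem 2.* It suffices to bound the deviation by $C\sqrt{\Lambda L^5/m}$. The deviation is at most $2$, so we may assume that $\Lambda L^5\le m$. Condition on a matrix $D$ satisfying Lemma 1. Since $\Lambda\le m$, we have $\Gamma\le C\sqrt\Lambda L$.

Apply Lemma 3 at each node with $t=(C_0+30r)\Lambda L^2/q$. For a given $q$, the total failure probability is at most
$$2\exp(-30r\Lambda L^2/q)\le2e^{-5L}.$$
Summing over the values of $q$ gives at most $2Le^{-5L}\le m^{-3}$. Outside this event, every node satisfies
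$$\max_{V\in\mathcal A}|\Psi_{\rho'}(V)-\Psi_\rho(V)|\le C\Big(\sqrt{\frac{\Lambda L^3}m}+\frac{\Lambda L^2}m\Big)\le C\sqrt{\frac{\Lambda L^3}m}.$$
For each $V$, the increments along its root-to-leaf path sum to $\Psi_0(V)-\Psi_1(V)$. There are at most $L$ of them, which gives the bound. The total failure probability is at most $n^{-3}+m^{-3}\le m^{-2}$. ∎

### 3.2 Proof of Theorem 1

We pass from a net to the whole set by controlling how the signs change near net points. Such local embedding arguments are used for dense Gaussian matrices in [16, 17].

Let $\tau=1/m$, $\varepsilon=1/m^2$ and $f(z)=\mathbf 1\{\operatorname{sign}z_1\ne\operatorname{sign}z_2\}$. Define
$$f^+(z)=\mathbf 1\{z_1z_2<0\text{ or }\min_j|z_j|\le2\tau\},\qquad f^-(z)=\mathbf 1\{z_1z_2<0\text{ and }\min_j|z_j|>2\tau\}.$$
Chebyshev's inequality gives $p:=\mathbb P(\varepsilon\|Z\|_\infty>\tau)\le2/m^2$. If $\|z'-z\|_\infty\le\tau$ and $\varepsilon\|Z\|_\infty\le\tau$, then $f^-(z+\varepsilon Z)\le f(z')\le f^+(z+\varepsilon Z)$. Hence
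$$f^-_\varepsilon(z)-p\le f(z')\le f^+_\varepsilon(z)+p\qquad\text{whenever }\|z'-z\|_\infty\le\tau.\tag{3}$$
Also, $f^\pm(z+\varepsilon Z)=f(z)$ when $\min_j|z_j|>3\tau$ and $\varepsilon\|Z\|_\infty\le\tau$. For unit vectors $x,y$, this gives
$$\big|\mathbb Ef_\varepsilon^\pm(g^T[x,y])-d_S(x,y)\big|\le5\tau+p.\tag{4}$$

Apply Theorem 2 to both $f^+$ and $f^-$, with $\mathcal Y$ the set of at most $N^2$ pairs of net points. By Markov's inequality, $\|g\|_2\le n^{3/2}$ with probability at least $1-n^{-2}$. All three events hold with probability at least $1-3/m^2\ge1-1/m$.

Given $x',y'\in\mathcal K$, choose net points $x,y$ within distance $n^{-3}$. Then
$$\|g*D(x'-x)\|_\infty\le\|g\|_2\,n^{-3}\le\tau,$$
and likewise for $y'$. Moreover, $|d_S(x',y')-d_S(x,y)|\le n^{-3}$. Average (3) over $i\in\Omega$, with $z=(g*D[x,y])_i$ and $z'=(g*D[x',y'])_i$, and use (4). The distortion is at most the bound of Theorem 2 plus $C/m$. Since $\log(m/\varepsilon)=3\log m$, the theorem follows. ∎

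### 3.3 Application to Generative Models

**Corollary 1.** *Let $\mathcal K\subseteq\mathcal S^{n-1}$ be the image of the unit ball of $\mathbb R^k$ under a $\kappa$-Lipschitz map, where $\kappa\ge1$. Suppose that $m\ge C\delta^{-2}k\log(\kappa n)\log^2n\log^5m$. With probability at least $1-1/m$, the following holds for all $x^*\in\mathcal K$ and $b\in\{\pm1\}^m$. Every minimizer $\hat x$ of $d_H(b,\phi(x))$ over $\mathcal K$ satisfies*
$$\|\hat x-x^*\|_2\le\pi\delta+2\pi\,d_H(b,\phi(x^*)).$$

*Proof.* The set $\mathcal K$ has an $n^{-3}$-net of size at most $(3\kappa n^3)^k$, so Theorem 1 gives $\Delta(\mathcal K)\le\delta$. Minimality gives $d_H(\phi(\hat x),\phi(x^*))\le2d_H(b,\phi(x^*))$. Finally, $\|\hat x-x^*\|_2\le\pi d_S(\hat x,x^*)$. ∎

## 4 Variations and Extensions

### 4.1 Randomly Chosen Outputs

Sampling the outputs removes all extra logarithms from the number of bits.

**Corollary 2.** *Let $|\mathcal K|=N\ge2$ and $\eta\in(0,1)$. Suppose that $\Omega$ is a list of $m$ independent uniform coordinates. If*
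$$n\ge C\delta^{-2}\log(nN)\log^7n\qquad\text{and}\qquad m\ge2\delta^{-2}\log(N^2/\eta),$$
*then $\Delta(\mathcal K)\le\delta$ with probability at least $1-\eta-1/n$.*

*Proof.* By Theorem 1, the embedding with all $n$ outputs has distortion at most $\delta/2$ with probability at least $1-1/n$. Condition on $g$ and $D$. By Hoeffding's inequality, sampling changes a given normalized Hamming distance by more than $\delta/2$ with probability at most $2e^{-m\delta^2/2}$. Sum over pairs. ∎

The condition on $n$ can always be met by padding the data with zeros. Thus one convolution attains the optimal number of bits for every $N$ and $\delta$, in time $O(n\log n+m\,\mathrm{polylog}\,m)$.

### 4.2 A Bound Independent of the Dimension

When $N$ is at most polynomial in $n$, the next bound is sharper than Theorem 1. Its proof is in Appendix C.

**Theorem 3.** *Let $|\mathcal K|=N\ge2$ and $\eta\in(0,1/2)$, and let $\Omega$ be fixed. If*
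$$m\ge C\delta^{-2}\log(N/\eta)\log(Nm/\eta),$$
*then $\Delta(\mathcal K)\le\delta$ with probability at least $1-\eta$.*

For $\delta\ge1/N$ and constant $\eta$, this gives the bit count of [4] without any assumption on the entries of the data.

### 4.3 Random Feature Maps

**Corollary 3.** *If $f:\mathbb R^r\to[-1,1]$ is $\kappa$-Lipschitz with $\kappa\ge1$, then Theorem 2 holds with $f$ in place of $f_\varepsilon$ and $\log(\kappa m)$ in place of $\log(m/\varepsilon)$.*

*Proof.* Take $\varepsilon=1/(\kappa m)$, so that $\|f-f_\varepsilon\|_\infty\le\sqrt r/m$. ∎

For example, circulant Fourier features approximate every entry of the Gaussian kernel matrix of $N$ points in the unit ball at rate $\sqrt{\log N/m}$. The additional factors are polylogarithmic in $n$ and the inverse bandwidth.

## 5 Lower Bound for Consecutive Outputs

CBE as defined in [3, 4] keeps the first $m$ outputs. For this choice, the bit count of a dense Gaussian matrix is unattainable.

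**Theorem 4.** *Let $\Omega=\{0,\dots,m-1\}$, $0<\delta\le1/26$ and $J=\min\{N,n/m\}\ge C$. If*
$$m\le c\,\delta^{-2}\log N\log J,$$
*then there is a set $\mathcal K$ of at most $N$ unit vectors for which $\Delta(\mathcal K)>\delta$ with probability at least $0.99$.*

The proof is in Appendix D. Together with the upper bounds, it gives the following picture for consecutive outputs.

- If $C\le1/\delta\le N$ and $n\ge N^4$, the required number of bits is $\Theta(\delta^{-2}\log^2N)$.
- If $N\ge n$ and $m\le n^{0.9}$, order $\delta^{-2}\log N\log n$ bits are necessary, and order $\delta^{-2}\log N\log^2n\log^5m$ bits suffice.

## 6 Conclusion

Circulant binary embedding preserves the angles of arbitrary data with a number of bits within polylogarithmic factors of optimal. An extra logarithm is necessary for consecutive outputs, while random outputs attain the optimal order. For consecutive outputs and $N\ge n$, our bounds leave a gap of $\log n\cdot\mathrm{polylog}(m)$. We have also not obtained improved error bounds for pairs at small angles.

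# Supplementary Material

## A Comparison with Earlier Guarantees

The table assumes constant success probability. Earlier restrictions on $N$ are stated for fixed $\delta$.

| Result | Embedding | Bits | Restriction |
|---|---|---|---|
| [4] | (1), consecutive outputs | $\delta^{-2}\log^2N$ | Very small entries |
| [5] | Additional preconditioning | $\delta^{-3}\log N$ | $\log N\lesssim n^{1/3}$ |
| [2, 6] | Dimension reduction, median over blocks | $\delta^{-2}\log N$ | $\log N\lesssim\sqrt n$ for $O(n\log n)$ time |
| [7] | Two convolutions, dithering | Optimal up to logarithms | Estimates Euclidean distance |
| Theorem 1 | (1), any fixed outputs | $\delta^{-2}\log N\cdot\mathrm{polylog}(n)$ | $m\le n$ |
| Corollary 2 | (1), random outputs | $\delta^{-2}\log N$ | $\log N\le\delta^2n/\mathrm{polylog}(n)$ |

## B Auxiliary Results for Proving Theorem 2

### B.1 General Auxiliary Results

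Let $\zeta,\zeta'$ be independent standard Gaussian vectors.

**Gaussian concentration** [18]. If $G$ is real-valued and $a$-Lipschitz, then $G(\zeta)\le\mathbb EG(\zeta)+a\sqrt{2t}$ with probability at least $1-e^{-t}$.

**Maurey–Pisier inequality** [18]. If $G$ is a smooth Lipschitz map into a finite-dimensional normed space, with derivative $G'$, then
$$\mathbb E\|G(\zeta)-\mathbb EG(\zeta)\|\le\tfrac\pi2\,\mathbb E\|G'(\zeta)\zeta'\|.$$

**Generic chaining** [19]. For a pseudometric space $(\mathcal T,d)$, let
$$\gamma_2(\mathcal T,d)=\inf\sup_{x\in\mathcal T}\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(x).$$
The infimum is over nested partitions with one cell at level $0$ and at most $2^{2^k}$ cells at level $k$. Here $A_k(x)$ is the level-$k$ cell containing $x$. We use three facts.

- The functional is monotone in $\mathcal T$ and $d$, and $\gamma_2(\mathcal T,d_1+d_2)\le C\gamma_2(\mathcal T,d_1)+C\gamma_2(\mathcal T,d_2)$.
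- If $\mathcal N(u)$ is the covering number at radius $u$, then $\gamma_2(\mathcal T,d)\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$.
- For a centered Gaussian process with $d(x,y)=\|X_x-X_y\|_{L^2}$, we have $c\gamma_2(\mathcal T,d)\le\mathbb E\sup_xX_x\le C\gamma_2(\mathcal T,d)$.

### B.2 Proof of Lemma 1 (Covering Numbers)

We build a cover by multiplicative weights, in the manner of the mistake-bound covers of [20] and the dense model theorem of [21].

Let $s=\log(nN)$. For $Y,Y'\in\mathcal Y$, consider the span of the columns of $DY$ and $DY'$. There are at most $N^2$ such subspaces, each of dimension at most $2r$. Let $\mathcal U_1$ be the union of their Euclidean unit balls. Every column of a matrix in $\mathcal U$ belongs to $\mathcal U_1$.

**Using the random signs.** Let $\mathcal X$ consist of the at most $4n$ vectors $\pm(\cos(2\pi j\xi/n))_j$ and $\pm(\sin(2\pi j\xi/n))_j$. Then
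$$\|v\|_*\le\sqrt2\max_{\chi\in\mathcal X}\langle v,\chi\rangle.$$
Put $k_0=\lceil s/\log n\rceil$, and let $\mathcal W$ be the set of sums of at most $k_0$ elements of $\mathcal X$, with repetition allowed. We have $|\mathcal W|\le(4n+1)^{k_0}\le e^{6s}$.

For a fixed unit vector $x$ and a fixed $w$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle Dx,w\rangle|>a\|w\|_\infty\big)\le2e^{-a^2/2}.$$
Take a union bound over $w\in\mathcal W$ and over fixed orthonormal bases of the column spans of the matrices $[Y,Y']$. With probability at least $1-n^{-3}$,
$$\langle v,w\rangle\le R\|w\|_\infty\quad\text{for all }v\in\mathcal U_1,\ w\in\mathcal W,\qquad R=C\sqrt s.\tag{5}$$
In particular, $\|v\|_*\le\sqrt2R$ on $\mathcal U_1$, which proves part 1. The volumetric covering bound in each subspace also gives
$$\log\mathcal N(\mathcal U_1,\|\cdot\|_*,u)\le2s+2r\log(1+3R/u).\tag{6}$$

**Covers at large radii.** Fix $1\le k\le k_0$, and set
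$$\lambda=\sqrt{\frac{\log(2n)}k},\qquad P(w)=\frac1\lambda\log\sum_j\big(e^{\lambda w_j}+e^{-\lambda w_j}\big).$$
Then $P(w)\ge\|w\|_\infty$ and $P(0)=\lambda k$. The second derivative of $P$ in a direction $\chi\in\mathcal X$ is $\lambda$ times the variance of a variable in $[-1,1]$. Therefore
$$P(w+\chi)\le P(w)+\langle\nabla P(w),\chi\rangle+\lambda/2.$$

We claim that for every $v\in\mathcal U_1$, some sum $w$ of fewer than $k$ elements of $\mathcal X$ satisfies
$$\max_{\chi\in\mathcal X}\langle v-R\nabla P(w),\chi\rangle\le2R\lambda.$$
Otherwise, start at $w=0$ and add a violating $\chi$ at each of $k$ steps. The quantity $\langle v,w\rangle-RP(w)$ starts at $-R\lambda k$ and gains more than $\frac32R\lambda$ per step. It ends positive, contradicting (5).

Thus at most $(4n+1)^{k-1}$ points $R\nabla P(w)$ cover $\mathcal U_1$ at radius $3R\lambda$.

**Combining the covers.** Given $u>0$, take $k=\lceil9R^2\log(2n)/u^2\rceil$. If $k\le k_0$, the preceding cover gives
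$$\log\mathcal N(\mathcal U_1,\|\cdot\|_*,u)\le Cs\log^2n/u^2.\tag{7}$$
If $k>k_0$, then $u\le C\log n$. The right side of (6) is at most $C(s+u^{-2})$, so (7) again holds. Covering each column at radius $u/\sqrt r$ proves part 2.

For part 3, apply (6) to each column when $u\le1$, and use part 2 when $1\le u\le\sqrt\Lambda$. The entropy integral is at most $C\sqrt s+\sqrt\Lambda\log\Lambda$. ∎

### B.3 Proof of Lemma 2 (Construction of the Forest)

We repeatedly use the identities
$$\|yS^{-1/2}\|_2^2=yS^{-1}y^*,\qquad \operatorname{avg}\rho\|\widehat VT\|_2^2=\operatorname{tr}(TV^TK_\rho VT),\tag{8}$$
where $y$ is a complex row vector, $S$ is positive definite, and $T$ is symmetric.

**Roots.** Partition $\mathcal V$ by placing each entry of $V^TV$ in an interval of length $\varepsilon^2/r$. This gives at most $e^{CL}$ cells. Within a cell,
$$S_1(V')\preceq S_1(V)+\varepsilon^2I_r\preceq2S_1(V),$$
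which is (a). With $T=S_1(V)^{-1/2}$, we have $\|VT\|_F^2\le r$ and $\|(V-V')T\|_F^2\le6r$. By part 1 of Lemma 1, properties (b) and (c) hold with $q_0=6r\Lambda L$.

We continue inductively. Given a cell satisfying (a)–(c), we define $\rho'$, verify (d) and (e), and construct children satisfying (a)–(c). Each passage from parent to child will have two further properties:

- The profile changes on at most a fraction $32r/q$ of the frequencies.
- Either $q$ is halved, or $q$ is unchanged and $\det S_\rho(V)$ falls by a factor of at least $2$ for every $V$ in the child.

A node is a leaf once $q\le1/2$.

**Depth and property (d).** Along a path, $\det S_\rho(V)$ is nonincreasing and lies in $[\varepsilon^{2r},2^r]$. Also, $1/4<q\le q_0\le6rm$. By the definition of $L$, every path has at most $L$ nodes, and $q$ takes at most $L$ values.

All ancestors of a node have parameter at least $q$. Hence $\operatorname{avg}(1-\rho)\le32r(L-1)/q$. For $U=(V-V')T$, properties (a), (c) and (8) give
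$$\|U\|_F^2=\operatorname{avg}(1-\rho)\|\widehat U\|_2^2+\operatorname{avg}\rho\|\widehat U\|_2^2\le32r+(2r+4r).$$
This proves (d).

**Leaves.** If $q\le1/2$, set $\rho'=0$. By (b) and (8), $\operatorname{tr}(TV^TK_\rho VT)\le1/2$. Thus $V^TK_\rho V\preceq\frac12S_\rho(V)$, and so $S_0(V)\succeq\frac12S_\rho(V)$. Since $1\le32rL/q$, property (e) follows.

**The next profile.** Suppose that $q>1/2$. Choose $V_0\in\mathcal A$, and put $T_0=S_\rho(V_0)^{-1/2}$ and
$$B=\{\xi:\rho(\xi)\|\widehat V_0(\xi)T_0\|_2^2>q/32\}.$$
The set $B$ is symmetric, and (8) gives $|B|/n\le32r/q$. Set $\rho'=\rho/4$ on $B$ and $\rho'=\rho$ elsewhere. This gives (e).

For $V\in\mathcal A$ and $\xi\notin B$, properties (a) and (c), together with $L\ge16$, imply
$$\sqrt{\rho(\xi)}\,\|\widehat V(\xi)T\|_2\le\sqrt2\sqrt{q/32}+\sqrt{q/L}\le\sqrt q/2.$$
On $B$, use (b) and $\rho'=\rho/4$. In both cases,
$$\rho'(\xi)\|\widehat V(\xi)T\|_2^2\le q/4.\tag{9}$$

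**Children.** We split $\mathcal A$ three times.

1. *To obtain (b).* If $S_{\rho'}(V)\succeq\frac12S_\rho(V)$, assign $V$ the new parameter $q/2$. Otherwise assign it $q$; in this case $\det S_{\rho'}(V)\le\frac12\det S_\rho(V)$, because $S_{\rho'}(V)\preceq S_\rho(V)$. Replacing $T$ by $S_{\rho'}(V)^{-1/2}$ increases the left side of (9) by a factor of at most $2$ in the first case and $4$ in the second. Thus (b) holds with the new parameter.

2. *To obtain (a).* The matrices $M_V=T_0S_{\rho'}(V)T_0$ satisfy $\frac18I_r\preceq M_V\preceq2I_r$. Place their entries in intervals of length $1/(8r)$. This creates at most $C$ classes. Within each class, $M_{V'}\preceq M_V+\frac18I_r\preceq2M_V$.

3. *To obtain (c).* By (d), the matrices $(V-V_0)T_0$ lie in $\sqrt{38r}\,\mathcal U$. Partition them using a cover in $\|\cdot\|_*$ of radius $u=\sqrt{q/(64L)}$. Lemma 1 gives at most $\exp(C\Lambda L/q)$ classes. Within each class,
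$$\|(V-V')S_{\rho'}(V)^{-1/2}\|_*^2\le8\|(V-V')T_0\|_*^2\le32u^2=\frac q{2L}.$$

The nonempty resulting classes are the children.

**Counting nodes.** Since $q\le6r\Lambda L$, a node with parameter at least $q$ has at most $\exp(C\Lambda L/q)$ children. Every ancestor of a node with parameter $q$ is of this kind. The number of nodes with parameter $q$ is therefore at most
$$L\,e^{CL}\exp(C\Lambda L^2/q)\le\exp(C_0\Lambda L^2/q).\qquad∎$$

### B.4 Proof of Lemma 3 (One Stage)

**Normalization.** Choose $V_0\in\mathcal A$. In this proof, let
$$T=S_\rho(V_0)^{-1/2},\qquad U_V=(V-V_0)T,\qquad M_V=TS_{\rho'}(V)T.$$
By (a), (d) and (e), we have $U_V\in\sqrt{38r}\,\mathcal U$ and $\frac18I_r\preceq M_V\preceq2I_r$. Define
$$F(\mu,M)=\mathbb E_Zf\big((\mu+ZM^{1/2})T^{-1}\big),$$
so that
$$\Psi_{\rho'}(V)=\frac1m\sum_{i\in\Omega}F\big((h_{\rho'}*VT)_i,M_V\big).$$
The function $F(\cdot,M)$ is the convolution of a function bounded by $1$ with the $\mathcal N(0,M)$ density. Differentiating the density shows that $\nabla_\mu F$ is bounded by $C$ and is $C$-Lipschitz in $(\mu,M)$ on $\{\frac18I_r\preceq M\preceq2I_r\}$. These constants do not depend on $f$, $T$ or $\varepsilon$.

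**Concentration given $h_\rho$.** Write $h_{\rho'}=h_\rho+Q\zeta$, where $Q=K_{\rho-\rho'}^{1/2}$ and $\zeta$ is an independent standard Gaussian vector. By (a), (b) and Parseval's identity,
$$\|(Qy)*VT\|_F\le\sqrt{2q}\,\|y\|_2\qquad\text{for all }y\in\mathbb R^n,\ V\in\mathcal A.\tag{10}$$
Consequently, $E:=\max_{V\in\mathcal A}|\Psi_{\rho'}(V)-\Psi_\rho(V)|$ is a $C\sqrt{q/m}$-Lipschitz function of $\zeta$. With probability at least $1-e^{-t}$,
$$E\le\mathbb E[E\mid h_\rho]+C\sqrt{qt/m}.\tag{11}$$

**The conditional mean.** Let $a_V\in\mathbb R^{m\times r}$ have rows $\nabla_\mu F((h_{\rho'}*VT)_i,M_V)$ for $i\in\Omega$. Then $\|a_V\|_F\le C\sqrt m$. By (2) and the Maurey–Pisier inequality in $\ell_\infty(\mathcal A)$,
$$\mathbb E[E\mid h_\rho]\le\frac\pi{2m}\mathbb E\Big[\max_V|X_V|\ \Big|\ h_\rho\Big],\qquad X_V=\big\langle a_V,((Q\zeta')*VT)_\Omega\big\rangle.\tag{12}$$
Given $h_\rho$ and $\zeta$, the process $X$ is centered Gaussian. By (10), $\|X_V\|_{L^2}\le C\sqrt{qm}$, and
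$$\begin{aligned}\|X_V-X_{V'}\|_{L^2}&\le\sqrt{2q}\,\|a_V-a_{V'}\|_F+\|a_{V'}\|_F\|U_V-U_{V'}\|_*\\&\le C\sqrt q\,\big\|(h_{\rho'}*(U_V-U_{V'}))_\Omega\big\|_F\\&\quad+C\sqrt{qm}\,\|M_V-M_{V'}\|_F+C\sqrt m\,\|U_V-U_{V'}\|_*.\end{aligned}$$
For an independent standard Gaussian matrix $\Theta\in\mathbb R^{m\times r}$, define the seminorm
$$\omega(h)=\mathbb E_\Theta\sup_{U\in\mathcal U}\langle\Theta,(h*U)_\Omega\rangle.$$
Apply the chaining facts to the three distances above. The first has $\gamma_2$ at most $C\sqrt q\,\omega(h_{\rho'})$, by the lower bound on Gaussian suprema. The second contributes at most $C\sqrt{qm}$, since the $M_V$ form a bounded subset of $\mathbb R^{r\times r}$. The third contributes at most $C\sqrt m\,\Gamma$. Thus
$$\mathbb E_{\zeta'}\max_V|X_V|\le C\big(\sqrt q\,\omega(h_{\rho'})+\sqrt{qm}+\sqrt m\,\Gamma\big).\tag{13}$$

**Bounding $\omega$.** Since $\|h*U\|_F\le\|h\|_2\|U\|_*$, chaining gives $\omega(h)\le C\Gamma\|h\|_2$. Hence $\omega$ is $C\Gamma$-Lipschitz.

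To bound its mean, fix $\Theta$ and extend it by zero outside $\Omega$. For any $U$, we can write $\langle\Theta,h*U\rangle=\langle h,y\rangle$, where $|\widehat y(\xi)|\le\|\widehat\Theta(\xi)\|_2\|\widehat U(\xi)\|_2$. Therefore
$$\operatorname{Var}\big(\langle\Theta,h_{\rho'}*U\rangle\mid\Theta\big)\le\|U\|_*^2\operatorname{avg}\big[(1-\rho')\|\widehat\Theta\|_2^2\big].$$
Apply chaining to this process in $U$, and then average over $\Theta$. Since $\mathbb E\|\widehat\Theta(\xi)\|_2^2=mr$, property (e) gives
$$\mathbb E\omega(h_{\rho'})\le C\Gamma\sqrt{m\operatorname{avg}(1-\rho')}\le C\Gamma\sqrt{mL/q}.$$
The conditional expectation $\mathbb E[\omega(h_{\rho'})\mid h_\rho]$ is a $C\Gamma$-Lipschitz function of $h_\rho$, whose covariance is at most $I_n$. With probability at least $1-e^{-t}$,
$$\mathbb E[\omega(h_{\rho'})\mid h_\rho]\le C\Gamma\big(\sqrt{mL/q}+\sqrt t\big).$$
Substituting into (13), (12) and (11) proves the lemma. ∎

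## C Proof of Theorem 3 (Bound Independent of the Dimension)

We use two published inequalities.

**Gaussian Hölder inequality** [22]. Let $z_1,\dots,z_m$ be jointly Gaussian vectors, each standard, whose joint covariance is at most $pI$. For nonnegative measurable $F_i$,
$$\mathbb E\prod_iF_i(z_i)\le\prod_i\big(\mathbb EF_i(z_i)^p\big)^{1/p}.$$

**Noncommutative Khintchine inequality** [23]. Let $H=\sum_jd_jA_j$, with independent uniform signs $d_j$ and fixed rectangular matrices $A_j$. For every integer $k\ge1$,
$$\mathbb E\operatorname{tr}\big[(HH^T)^k\big]\le(2k)^k\max\Big\{\operatorname{tr}\Big[\Big(\sum_jA_jA_j^T\Big)^k\Big],\ \operatorname{tr}\Big[\Big(\sum_jA_j^TA_j\Big)^k\Big]\Big\}.$$

For a unit vector $u$, let $H_u$ be the matrix of $g\mapsto(g*Du)_\Omega$. It equals $\sum_jd_jA_j$, where $A_j$ is $u_j$ times a cyclic shift restricted to the rows in $\Omega$. We have $\sum_jA_jA_j^T=I_m$. The matrix $\sum_jA_j^TA_j$ is diagonal, with entries in $[0,1]$ and trace $m$. Hence $\mathbb E\|H_u\|_{\rm op}^{2k}\le(2k)^km$.

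For each pair $x,y\in\mathcal K$, fix an orthonormal basis $u_1,u_2$ of a plane containing them. Use Markov's inequality with $k=\lceil\log(2mN^2/\eta)\rceil$ and a union bound. With probability at least $1-\eta/2$, all pairs satisfy
$$\|H_{u_1}\|_{\rm op}^2+\|H_{u_2}\|_{\rm op}^2\le p:=C\log(Nm/\eta).$$

Condition on such a $D$. The vectors $z_i=(g*D[u_1,u_2])_i$, $i\in\Omega$, are standard Gaussian with joint covariance at most $pI$. The indicator $b_i$ that $\phi(x)_i\ne\phi(y)_i$ is a function of $z_i$, with mean $d_S(x,y)$. The Gaussian Hölder inequality and Hoeffding's lemma give
$$\mathbb E\exp\Big(\lambda\sum_i(b_i-\mathbb Eb_i)\Big)\le e^{mp\lambda^2/8}\qquad(\lambda\in\mathbb R).$$
Thus the pair has distortion above $\delta$ with probability at most $2e^{-2\delta^2m/p}$. A union bound over pairs finishes the proof. ∎

## D Proof of Theorem 4 (Lower Bound)

As in the linear lower bound of [9], we use vectors supported on short intervals. We include every sign pattern on each interval, so that $D$ cannot remove the correlations between outputs.

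**The data set.** Let $\ell=\lfloor\sqrt J/4\rfloor$. Set $b=1$ if $m<2600$, and otherwise set
$$b=\min\big\{\lfloor m/2600\rfloor,\ \lfloor\tfrac12\log_2N\rfloor\big\}.$$
For $0\le a<2\ell$, let $Q_a=\{2am,\dots,2am+b-1\}$. Let $\mathcal K$ contain all vectors with entries $\pm b^{-1/2}$ on one $Q_a$ and zeros elsewhere. Then $|\mathcal K|=2\ell\,2^b\le N$.

For every $D$, the set contains the mutually orthogonal vectors $x_a=b^{-1/2}D\mathbf 1_{Q_a}$. Since $4\ell m\le n$, their outputs use disjoint coordinates of $g$. These outputs are therefore independent copies of the moving-sum vector
$$z_i=b^{-1/2}(\zeta_i+\dots+\zeta_{i+b-1}),\qquad0\le i<m,$$
where the $\zeta_j$ are independent standard Gaussians.

For two independent copies $z,z'$, put
$$W=\frac1m\sum_i\operatorname{sign}(z_i)\operatorname{sign}(z_i'),\qquad p=\mathbb P(W>2\delta).$$
The corresponding pair has distortion $|W|/2$. Grouping the $x_a$ into $\ell$ disjoint pairs gives
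$$\mathbb P\big(\Delta(\mathcal K)\le\delta\big)\le e^{-\ell p}.\tag{14}$$
If $m<2600$, then $p\ge2^{-m}$, the probability that all signs agree. We next treat $m\ge2600$.

**A change of measure.** Index the underlying vectors $\zeta,\zeta'$ by $k=\lceil m/b\rceil+1\le3m/b$ consecutive blocks of length $b$. Let $\Pi$ be the orthogonal projection onto vectors that are constant on each block. Put
$$t=4\pi\max\{\delta,\,2\sqrt{b/m}\}\le\tfrac12.$$
Let $\mathbb Q$ be the joint Gaussian law under which $\zeta$ and $\zeta'$ are standard with cross-covariance $t\Pi$. Its relative entropy with respect to the independent law is
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=-\tfrac k2\log(1-t^2)\le3t^2m/b.$$

A window of length $b$ meets two consecutive blocks in $j$ and $b-j$ positions, for some $0\le j\le b$. Under $\mathbb Q$, the correlation of $z_i$ and $z_i'$ is therefore $t(j^2+(b-j)^2)/b^2\ge t/2$. Hence
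$$\mathbb E_{\mathbb Q}W\ge\frac2\pi\arcsin(t/2)\ge\frac t\pi\ge2\delta+4\sqrt{b/m}.$$
Terms of $W$ whose indices differ by at least $2b$ use disjoint blocks and are independent under $\mathbb Q$. Thus $\operatorname{Var}_{\mathbb Q}W\le4b/m$, and Chebyshev's inequality gives $\mathbb Q(W>2\delta)\ge3/4$.

Data processing for relative entropy now gives $\frac34\log(1/p)\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Therefore
$$\log(1/p)\le C\Big(1+\frac{\delta^2m}b\Big)\le C+C\frac{\delta^2m}{\log N}\le C+\frac14\log J,$$
provided that the constant $c$ in the theorem is small enough.

In both cases, $\ell p\ge c'J^{1/4}$ for an absolute constant $c'>0$. For sufficiently large $J$, the right side of (14) is at most $0.01$. ∎
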